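# The Distance Between Laplacian Eigenvalues and Degrees in Large Graphs Sampled from Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian eigenvalues of a large graph sampled from a graphon are close to its degrees. We determine the exponent of this approximation. The error is the mean absolute difference between sorted eigenvalues and sorted degrees, both divided by the number $N$ of vertices. Let $q_N$ be the probability that the values of the degree function at two independent uniform points are within $N^{-1/2}$ of each other. For every piecewise Lipschitz graphon that is bounded away from 0 and 1 and has a monotone degree function, the error has order $q_N/\sqrt N$, up to a factor $\log(e/q_N)$ in either direction. The exponent is therefore $(1+\beta)/2$ when the degree distribution has correlation dimension $\beta$, and every exponent in $[1/2,1]$ occurs. The upper bound needs neither regularity nor monotonicity, and an example shows that in this generality its logarithm cannot be removed.

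## 1 Introduction

The Laplacian spectrum governs diffusion, consensus and electrical flow on a network. For a large network it is expensive to compute, whereas the degrees are easy to obtain. It is thus useful to know how much is lost when eigenvalues are replaced by degrees. Graphons [3] provide a natural setting for this question in the dense case.

Vizuete, Garin and Frasca [1] compared the step function $\mu_N$ of the sorted normalized eigenvalues with the step function $\tilde d_N$ of the sorted normalized degrees. For piecewise Lipschitz graphons they proved $\|\mu_N-\tilde d_N\|_2=O(N^{-1/4})$. The resulting bound on $\|\mu_N-\tilde d_N\|_1$ drives their estimate of the average effective resistance. This $L^1$ distance is the Wasserstein distance between the two empirical distributions, so it is the worst error over all averages of 1-Lipschitz functions of the spectrum.

The later note [2] improves constants and hypotheses in [1]. The best general rate that we know is $O(N^{-1/2})$, which follows for every graph from the Wielandt–Hoffman theorem, as in [4]. For Erdős–Rényi graphs this rate is exact, because the rescaled degrees are asymptotically Gaussian and the rescaled eigenvalues are not [7], [8]. Finer results for that model appear in [9], [10]. The inhomogeneous limit laws of [11], [12] concern the centered Laplacian, from which the spread of the expected degrees has been removed. The closeness of eigenvalues and degrees was also noted in [6], and was explained through formal perturbation theory in [5].

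The objective of this paper is to find the true rate for an individual graphon. Let $d$ be its degree function, let $X,X'$ be independent uniform points, and put $q_N=\Pr[|d(X)-d(X')|\le N^{-1/2}]$. We prove

$$
\frac{c}{\sqrt N}\,\frac{q_N}{\log(e/q_N)}\;\le\;\mathbb E\|\mu_N-\tilde d_N\|_1\;\le\;\frac{C}{\sqrt N}\,q_N\log(e/q_N).
$$

The upper bound (Theorem 1) holds for all graphons bounded away from 0 and 1, and one such graphon attains it, logarithm included (Theorem 3). The lower bound (Theorem 2) also assumes that the graphon is piecewise Lipschitz and that $d$ is monotone. It thus covers every graphon in [1, Theorem 1] that is bounded away from 1.

The upper bound comes from a deterministic inequality (Proposition 1): second-order perturbation theory, taken in absolute value, bounds the total displacement of the eigenvalues of any symmetric matrix from its diagonal, up to a factor independent of the dimension. Its closest relatives are the quadratic residual bounds of [13], [14], which involve the gap between the spectra of two blocks. Ours involves only individual entries.

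Section 2 collects preliminaries, Section 3 proves the main results, Section 4 gives examples, and Section 5 lists what remains open.

## 2 Graphs and Graphons

This section fixes the notation and establishes the probabilistic estimates used later. Throughout, $N\ge5$. The positive constants $c,C$ may depend on the graphon and on a failure probability $\nu\in(0,1)$, but never on $N$.

### 2.1 Basic notations and norms

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and recall that $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. The principal submatrix of $M$ on an index set $S$ is $M_S$.

For a real symmetric matrix $H$ with eigenvalues $\lambda_1(H)\le\lambda_2(H)\le\cdots$ and sorted diagonal entries $h_{(1)}\le h_{(2)}\le\cdots$, define

$$
\Delta(H):=\sum_i|\lambda_i(H)-h_{(i)}|.
$$

Every 1-Lipschitz function $f$ satisfies

$$
\Big|\operatorname{tr}f(H)-\sum_i f(H_{ii})\Big|\le\Delta(H).\tag{1}
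$$

Lidskii's inequality $\sum_i|\lambda_i(H)-\lambda_i(H')|\le\|H-H'\|_*$ [18] gives

$$
|\Delta(H)-\Delta(H')|\le\|H-H'\|_*\quad\text{if $H$ and $H'$ have the same diagonal.}\tag{2}
$$

Let $\Phi(u)=u\log(e/u)$ for $0<u\le1$ and $\Phi(u)=1$ for $u\ge1$. This function is concave and non-decreasing, and $\Phi(u)/u$ is non-increasing. Moreover,

$$
\sum_{k\ge0}\min\{u,2^{-k}\}\le3\Phi(u).\tag{3}
$$

### 2.2 Sampled graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function is $d(x)=\int_0^1W(x,y)\,dy$. We call $W$ *nondegenerate* if $\eta\le W\le1-\eta$ for some $\eta>0$.

To sample $G_N$, draw independent uniform points $X_1,\dots,X_N$ in $[0,1]$ and join each pair $i\ne j$ independently with probability $W(X_i,X_j)$. Let $A_N$ be the adjacency matrix, $D_N=\operatorname{diag}(d_1,\dots,d_N)$ the degree matrix, and $L_N=D_N-A_N$ the Laplacian. On $[(i-1)/N,i/N)$, set $\mu_N=\lambda_i(L_N)/N$ and $\tilde d_N=d_{(i)}/N$. Then

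$$
\|\mu_N-\tilde d_N\|_1=\frac{\Delta_N}{N^2},\qquad \Delta_N:=\Delta(L_N)\le\|A_N\|_*\le N^{3/2}.
$$

Given $X_i$ and $X_j$ with $i\ne j$, the degree $d_i$ is the sum of $A_N(i,j)$ and an independent binomial variable with parameters $N-2$ and $d(X_i)$. Hence

$$
\mathbb E\big[(d_i-Nd(X_i))^2\mid X_i,X_j\big]\le4+\frac{N-2}{4}\le N.\tag{4}
$$

### 2.3 Coincidences between degrees

Define

$$
p(\epsilon)=\sup_u\Pr[|d(X_1)-u|\le\epsilon],\qquad q(\epsilon)=\Pr[|d(X_1)-d(X_2)|\le\epsilon],
$$

and write $p_N=p(N^{-1/2})$ and $q_N=q(N^{-1/2})$. The limit $\beta=\lim_{\epsilon\to0}\log q(\epsilon)/\log\epsilon$, when it exists, is the *correlation dimension* [17] of the law of $d(X_1)$.

**Lemma 1.** *If $Z,Z'$ are independent real random variables with the same law, then for $\epsilon>0$ and $r\ge1$,*

$$
\Pr[|Z-Z'|\le r\epsilon]\le5r\Pr[|Z-Z'|\le\epsilon].
$$

*In particular, $q_N\ge1/(5\sqrt N)$.*

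*Proof.* Let $a_k=\Pr[k\epsilon\le Z<(k+1)\epsilon]$. The left side is at most $\sum_{|k-l|\le\lceil r\rceil}a_ka_l\le(2\lceil r\rceil+1)\sum_ka_k^2$, and $\sum_ka_k^2\le\Pr[|Z-Z'|\le\epsilon]$. ∎

For a graph $G$, let $T(G)$ be the number of ordered pairs $(i,j)$ with $d_i=d_j$, including those with $i=j$.

**Lemma 2.** *Let $W$ be nondegenerate.*

*(a) $\mathbb E\,T(G_N)\le CN^{3/2}q_N$.*

*(b) For $N$ large enough, with probability at least $1-\nu$, at least $N(N-1)q_N/2$ ordered pairs satisfy $|d_i-d_j|\le C\sqrt N$.*

*Proof.* (a) Given $X_1,X_2$, the difference $d_1-d_2$ is a sum of $N-2$ independent steps equal to $1,-1,0$ with probabilities $a,b,1-a-b$. Here $a,b\ge\eta^2$ and $a-b=d(X_1)-d(X_2)$.

A path with sum zero has equally many steps of each sign, so its weight is unchanged when $a$ and $b$ are both replaced by $\sqrt{ab}$. The new step weights add up to $1-(\sqrt a-\sqrt b)^2\le e^{-(a-b)^2/2}$. After normalization they define a symmetric walk that moves with probability at least $2\eta^2$. By conditioning on the number of moves, this walk ends at zero with probability at most $C/\sqrt N$. Lemma 1 now gives

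$$
\Pr[d_1=d_2]\le\frac C{\sqrt N}\,\mathbb E\,e^{-N(d(X_1)-d(X_2))^2/4}\le\frac C{\sqrt N}\sum_{r\ge1}e^{-(r-1)^2/4}\,5rq_N\le\frac{Cq_N}{\sqrt N}.
$$

The pairs with $i=j$ contribute $N\le5N^{3/2}q_N$.

(b) The number of ordered pairs $i\ne j$ with $|d(X_i)-d(X_j)|\le N^{-1/2}$ has mean $m=N(N-1)q_N$. Only pairs sharing an index are correlated, so its variance is at most $4N^3q_N=o(m^2)$. It therefore exceeds $3m/4$ with probability tending to one.

Discard a pair if one of its vertices has $|d_i-Nd(X_i)|>R\sqrt N$. By (4) and Markov's inequality, more than $m/4$ pairs are discarded with probability at most $8/R^2$. The remaining pairs satisfy $|d_i-d_j|\le(2R+1)\sqrt N$. Take $R^2=16/\nu$. ∎

### 2.4 Mean and fluctuation of the adjacency matrix

Let $P=\mathbb E[A_N\mid X_1,\dots,X_N]$ and set

$$
B=A_N-P,\qquad H_N=D_N-B,\qquad V=W(1-W),\qquad Y_{ij}=B_{ij}^2-V(X_i,X_j).
$$

Both $P$ and $B$ have zero diagonal. If $W$ is nondegenerate, then $\eta\le|B_{ij}|\le1$ for all $i\ne j$.

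**Lemma 3.** *With probability at least $1-4Ne^{-\sqrt N}$, we have $\|Y\|\le5\sqrt N$ and $\|B_S\|\le5(|S|N)^{1/4}$ for every $S$.*

*Proof.* Condition on the points $X_i$. For a unit vector $v$, Hoeffding's inequality gives $\Pr[|v^TBv|>r]\le2e^{-r^2}$. If $|S|=n$, then $\|B_S\|$ is at most twice the maximum of $|v^TBv|$ over a fixed net of at most $9^n$ unit vectors [19]. Also,

$$
\binom Nn9^n\le(9eN/n)^n\le e^{4\sqrt{nN}}.
$$

Take $r^2=5\sqrt{nN}$ and sum over $n$. This gives $\|B_S\|\le2\sqrt5\,(|S|N)^{1/4}$ for all $S$, except with probability at most $2Ne^{-\sqrt N}$. The same argument applies to the off-diagonal part of $Y$, and the diagonal part has norm at most $1/4$. ∎

**Definition 2.1.** A graphon is *piecewise Lipschitz* if $[0,1]$ is partitioned into consecutive intervals $I_1,\dots,I_{K+1}$ such that $W$ is Lipschitz on each $I_k\times I_l$.

**Lemma 4.** *If $W$ is piecewise Lipschitz, then $\|P\|_*\le CN$.*

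*Proof.* Cut each $I_k$ into $2^n$ equal intervals. Let $W_n$ be constant on each resulting rectangle, with a value that $W$ takes there. Then $|W-W_n|\le C2^{-n}$.

The matrix $[(W_{n+1}-W_n)(X_i,X_j)]$ has rank at most $(K+1)2^{n+1}$ and Frobenius norm at most $CN2^{-n}$. Its trace norm is thus at most $CN2^{-n/2}$, which is summable in $n$. The term $W_0$ and the removal of the diagonal each cost at most $CN$. ∎

For nondegenerate $W$, let $\Omega_N$ be the event that the bounds of Lemma 3 hold and $d_{(1)}\ge\eta N/2$. By Hoeffding's inequality, $\Pr[\Omega_N]\to1$. Since $\lambda_1(L_N)=0$, we have $\Delta_N\ge\eta N/2$ on $\Omega_N$. If $W$ is also piecewise Lipschitz, then (2) and Lemma 4 yield

$$
\Delta(H_N)+N\le C\Delta_N\quad\text{on }\Omega_N.\tag{5}
$$

## 3 Main Results on the Laplacian Spectrum

We prove the upper bound (Section 3.1), a lower bound due to one cluster of degrees (Section 3.2), and the lower bound that accounts for all clusters (Section 3.3). We then show that the upper bound is attained (Section 3.4).

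### 3.1 Upper bound

We start with the matrix inequality, which requires no smallness of the off-diagonal entries.

**Proposition 1.** *Every real symmetric matrix $H$ with diagonal entries $h_i$ satisfies*

$$
\Delta(H)\le\sum_{i<j}\min\Big\{2|H_{ij}|,\ \frac{5H_{ij}^2}{|h_i-h_j|}\Big\},
$$

*where the second expression is read as $+\infty$ if $h_i=h_j$.*

The proof splits the matrix repeatedly, and the next lemma bounds the cost of one split. The identity for differences of projections used in it is a known device, see for instance [15].

**Lemma 5.** *Let $t$ differ from all $h_i$, and put $I=\{i:h_i<t\}$ and $J=\{i:h_i>t\}$. Then*

$$
\Delta(H)\le\Delta(H_I)+\Delta(H_J)+\sum_{i<j}\frac{2H_{ij}^2}{|h_i-t|+|h_j-t|}.
$$

*Proof.* Let $k=|I|$. Cauchy interlacing gives $\lambda_i(H)\le\lambda_i(H_I)$ and $\lambda_{k+j}(H)\ge\lambda_j(H_J)$. In each of these two groups, the absolute differences add up to

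$$
\Sigma:=\operatorname{tr}H_I-\sum_{i\le k}\lambda_i(H).
$$

The sorted diagonal of $H$ is that of $H_I$ followed by that of $H_J$. Hence $\Delta(H)\le\Delta(H_I)+\Delta(H_J)+2\Sigma$.

Let $\Pi_0$ be the coordinate projection onto $I$, let $\Pi$ be the orthogonal projection onto the first $k$ eigenvectors, and set $Q=\Pi_0-\Pi$. Then $\Sigma=\operatorname{tr}Q(H-t)$. Expanding $Q^2$ shows that $(Q^2)_{ii}=Q_{ii}$ on $I$ and $(Q^2)_{ii}=-Q_{ii}$ on $J$. So $Q_{ii}(h_i-t)=-|h_i-t|\sum_jQ_{ij}^2$, and

$$
\Sigma\le\sum_{i<j}\Big[2Q_{ij}H_{ij}-(|h_i-t|+|h_j-t|)Q_{ij}^2\Big]\le\sum_{i<j}\frac{H_{ij}^2}{|h_i-t|+|h_j-t|}.\qquad∎
$$

*Proof of Proposition 1.* By (2), erasing the entries $(i,j)$ and $(j,i)$ costs at most $2|H_{ij}|$. Do so whenever the first expression attains the minimum. It remains to prove $\Delta(H)\le5\sum H_{ij}^2/|h_i-h_j|$, summed over the surviving pairs, all of which have $h_i\ne h_j$.

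We cut at random, as in the analysis of quicksort. Let $t_1,t_2,\dots$ be independent and uniform on an interval of length $R$ containing all $h_i$. The points $t_1,\dots,t_{m-1}$ divide it into cells. At step $m$, apply Lemma 5 with $t=t_m$ to the submatrix whose diagonal entries lie in the cell of $t_m$. Almost surely all submatrices are diagonal after finitely many steps. Thus $\Delta(H)$ is at most the total cost of the splits.

Fix a pair with gap $g=|h_i-h_j|>0$. Suppose that $t_m$ lies at distance $v\ge0$ from the segment joining $h_i$ and $h_j$. The pair contributes only if all earlier cuts avoid the smallest interval containing $h_i,h_j,t_m$. This has probability $(1-(g+v)/R)^{m-1}$, and the contribution is then $2H_{ij}^2/(g+2v)$. Summing over $m$, the expected total contribution of the pair is at most

$$
2H_{ij}^2\Big(\frac1g+2\int_0^\infty\frac{dv}{(g+v)(g+2v)}\Big)=\frac{(2+4\log2)H_{ij}^2}{g}\le\frac{5H_{ij}^2}{g}.\qquad∎
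$$

For a Laplacian, the bound can be expressed through the number of equal degrees.

**Proposition 2.** *The Laplacian $L$ of any simple graph $G$ on $N$ vertices satisfies*

$$
\Delta(L)\le10\,N^{3/2}\,\Phi\big(T(G)/N^{3/2}\big).
$$

*Proof.* Write $T=T(G)$. Since $\Delta(L)\le N^{3/2}$, we may assume $T<N^{3/2}$. Put $s=T/N\ge1$ and $s'=N^2/T>s$. If $n_k$ vertices have degree $k$, then $\sum_kn_kn_{k+r}\le T$ for every integer $r$.

At most $3sT$ ordered pairs therefore have degree gap less than $s$. By (2), erasing their off-diagonal entries costs at most $\sqrt{N\cdot3sT}=\sqrt3\,T$. Proposition 1 applied to the remaining matrix gives

$$
\Delta(L)\le\sqrt3\,T+5T\sum_{s\le r\le s'}\frac1r+\frac{5N^2}{2s'}\le\Big(\sqrt3+\frac{15}2+10\log\frac{N^{3/2}}T\Big)T.\qquad∎
$$

**Theorem 1.** *For every nondegenerate graphon,*

$$
\mathbb E\|\mu_N-\tilde d_N\|_1\le\frac C{\sqrt N}\,q_N\log(e/q_N),
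$$

*where $C$ depends only on $\eta$.*

*Proof.* By Proposition 2, Jensen's inequality and Lemma 2(a), we have $\mathbb E\Delta_N\le10N^{3/2}\Phi(Cq_N)\le C'N^{3/2}\Phi(q_N)$. ∎

### 3.2 Lower bound from one cluster of degrees

Let $n(t,s)$ be the number of vertices with $|d_i-t|\le s$, and define

$$
\Gamma_N:=\sup_{s\ge\sqrt N}\frac{N^2p(s/N)^2}{s}.
$$

The choices $s=N$ and $s=\sqrt N$ show that $\Gamma_N\ge\max\{N,\,N^{3/2}p_N^2\}$.

**Proposition 3.** *Let $W$ be nondegenerate and piecewise Lipschitz. On $\Omega_N$,*

$$
n(t,s)^2\le Cs\,\Delta_N\quad\text{for all }t\in\mathbb R\text{ and }s\ge\sqrt N.\tag{6}
$$

*Moreover, for $N$ large enough, $\Delta_N\ge c\,\Gamma_N$ with probability at least $1-\nu$.*

*Proof.* Let $S=\{i:|d_i-t|\le s\}$ and $n=|S|$. We use a form of Koplienko's second-order spectral shift function [16]:

$$
\psi(u)=\|(H_N)_S-u\|_*-\sum_{i\in S}|d_i-u|.
$$

Passing to a block-diagonal part does not increase the trace norm [18]. Taking $S$ and singletons as blocks, and then using (1), we get

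$$
\psi(u)\le\|H_N-u\|_*-\sum_i|d_i-u|\le\Delta(H_N).
$$

On $\Omega_N$, the eigenvalues and diagonal entries of $(H_N)_S$ lie in $J=[t-6s,t+6s]$. For $a\in J$ we have $\int_J|a-u|\,du=(a-t)^2+36s^2$. Therefore

$$
12s\,\Delta(H_N)\ge\int_J\psi(u)\,du=\|B_S\|_F^2\ge\eta^2n(n-1).
$$

Together with (5), this proves (6).

Next choose deterministic $s\ge\sqrt N$ and $u$ such that $m:=N\Pr[|d(X_1)-u|\le s/N]$ satisfies $m^2/s\ge\Gamma_N/2$. Then $m\to\infty$. So, with probability tending to one, at least $3m/4$ vertices satisfy $|d(X_i)-u|\le s/N$.

By (4), except with probability at most $4/R^2$, at most $m/4$ of these vertices have $|d_i-Nd(X_i)|>R\sqrt N$. In that case $n(Nu,(1+R)s)\ge m/2$. Take $R^2=8/\nu$ and apply (6). ∎

**Remark 1.** For a nondegenerate piecewise Lipschitz graphon, the expected error has exact order $N^{-1/2}$ if and only if $d$ is constant on a set of positive measure. If there is such a set, then $p_N\ge c$ and Proposition 3 applies. Otherwise $q_N\to0$, and Theorem 1 gives $o(N^{-1/2})$.

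### 3.3 Matching lower bound

Proposition 3 sees only one cluster. The contributions of several clusters cannot simply be added, because each cluster displaces the eigenvalues of the others and these displacements might cancel. The next theorem shows that cancellation costs at most a logarithm.

**Theorem 2.** *Let $W$ be nondegenerate and piecewise Lipschitz, with monotone degree function. For every $\nu\in(0,1)$ there is $c>0$ such that, for $N$ large enough, with probability at least $1-\nu$,*

$$
\|\mu_N-\tilde d_N\|_1\ge\frac c{\sqrt N}\,\frac{q_N}{\log(e/q_N)}.
$$

These hypotheses are in force throughout this subsection. By reflecting $[0,1]$, we may assume that $d$ is non-decreasing. Put $y_0=\sqrt N$ and $\tau=\Delta_N/N^{3/2}\le1$. For $z=t+\mathrm iy$ with $y\ge y_0$, define

$$
g_i(z)=\frac1{d_i-z},\qquad F(z)=\sum_{i,j}V(X_i,X_j)\,g_i(z)g_j(z).
$$

All integrals in $t$ are over $\mathbb R$, and $\int|g_i|^2dt=\pi/y$. We measure the clustering of the degrees by

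$$
\sigma:=N^{-3/2}\int\Big(\sum_i\operatorname{Im}g_i(t+\mathrm iy_0)\Big)^2dt=N^{-3/2}\sum_{i,j}\frac{2\pi y_0}{(d_i-d_j)^2+4y_0^2},\tag{7}
$$

where the equality is the convolution rule for Poisson kernels.

We shall bound $\int|F|\,dt$ from above in terms of $\tau$ and from below in terms of $\sigma$. The first estimate is deterministic on $\Omega_N$, so the dependence between $D_N$ and $B$ causes no difficulty.

**Lemma 6.** *There is $\tau_0>0$ such that, on $\Omega_N\cap\{\tau\le\tau_0\}$,*

$$
N^{-3/2}\int|F(t+\mathrm iy_0)|\,dt\le C\Phi(\tau)+C\tau^{1/10}\Phi(\sigma).
$$

*Proof.* Let $g=\operatorname{diag}(g_i)$ and $\mathcal K=g^{1/2}Bg^{1/2}$, with any choice of square roots. We first show that $\mathcal K$ is small.

Put $r=\tau^{-1/5}$ and $S=\{i:|d_i-t|\le ry_0\}$. By (6), $|S|\le CN\sqrt{r\tau}$, so Lemma 3 gives $\|B_S\|\le Cy_0\tau^{1/10}$. We have $|g_i|\le1/y$ for all $i$, and $|g_i|\le1/(ry_0)$ outside $S$. Hence

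$$
\|\mathcal K\|\le\frac{\|B_S\|}y+\frac{2\|B\|}{\sqrt{ry_0y}}\le C\tau^{1/10}\sqrt{y_0/y}.\tag{8}
$$

Choose $\tau_0$ so that this is at most $1/2$.

Now expand $(H_N-z)^{-1}=g^{1/2}(1-\mathcal K)^{-1}g^{1/2}$ to second order. The first-order term has zero trace, and the second-order term has trace $\sum_{i,j}B_{ij}^2g_i^2g_j$. Thus

$$
\operatorname{tr}(H_N-z)^{-1}-\operatorname{tr}g=\tfrac12F'(z)+\sum_{i,j}Y_{ij}g_i^2g_j+\mathcal R(z),\tag{9}
$$

where $\mathcal R=\operatorname{tr}\big[(g^{1/2}\mathcal K)\,\mathcal K(1-\mathcal K)^{-1}\,(\mathcal Kg^{1/2})\big]$. We bound the $L^1(dt)$ norms of the three terms other than $F'$.

For real $a,b$, Cauchy–Schwarz gives $\int|(a-z)^{-1}-(b-z)^{-1}|\,dt\le\pi|a-b|/y$. The left side of (9) therefore has norm at most $\pi\Delta(H_N)/y$.

The term containing $Y$ is bounded by $\|Y\|\,y^{-1}\sum_i|g_i|^2$, so its norm is at most $5\pi N/y$. By (5), this norm and the previous one are both at most $CN^{3/2}\tau/y$.

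For the remainder, using Frobenius norms on the two outer factors gives $|\mathcal R|\le2\|\mathcal K\|\sum_{i,j}|g_i|^2|g_j|$. Also,

$$
|g_i||g_j|=\frac{|g_i|+|g_j|}{|d_i-z|+|d_j-z|}\le\frac{|g_i|+|g_j|}{\max\{|d_i-d_j|,y_0\}}.
$$

By (7), the fraction of ordered pairs with gap at most $y_0$ is at most $\sigma$. By Lemma 1 for the empirical degree law, the fraction with gap at most $2^ky_0$ is at most $\min\{5\cdot2^k\sigma,1\}$. A dyadic decomposition and (3) give

$$
\int\sum_{i,j}|g_i|^2|g_j|\,dt\le\frac{2\pi}y\sum_{i,j}\frac1{\max\{|d_i-d_j|,y_0\}}\le\frac{CN^{3/2}}y\,\Phi(\sigma).
$$

Combining these estimates with (8),

$$
\int|F'(t+\mathrm iy)|\,dt\le\frac{CN^{3/2}}y\Big(\tau+\tau^{1/10}\sqrt{y_0/y}\;\Phi(\sigma)\Big).
$$

Integrate this inequality in $y$ from $y_0$ to $y_1=y_0/\tau$. At the upper endpoint, the bound $|F|\le N\sum_i|g_i|^2$ gives $\int|F(t+\mathrm iy_1)|\,dt\le\pi N^{3/2}\tau$. The claim follows. ∎

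The second estimate rests on the fact that $F$ is close to a square. It is the only place where monotonicity is used.

**Lemma 7.** *With probability at least $1-\nu$,*

$$
N^{-3/2}\int|F(t+\mathrm iy_0)|\,dt\ge c\,\sigma-C\,\Phi(\Gamma_N/N^{3/2}).
$$

*Proof.* In this proof $z=t+\mathrm iy_0$. Let $x_t\in[0,1]$ be the measure of $\{x:Nd(x)\le t\}$, and set

$$
R_t(x,x')=V(x,x')-\frac{V(x,x_t)V(x',x_t)}{V(x_t,x_t)}.
$$

Then

$$
F(z)=\frac{\big(\sum_iV(X_i,x_t)g_i\big)^2}{V(x_t,x_t)}+\sum_{i,j}R_t(X_i,X_j)g_ig_j.
$$

Since $\eta(1-\eta)\le V\le1/4$ and $\operatorname{Im}g_i>0$, the first term has modulus at least $c(\sum_i\operatorname{Im}g_i)^2$. By (7) and Markov's inequality, it suffices to prove

$$
\mathbb E\int\sum_{i,j}|R_t(X_i,X_j)|\,|g_i||g_j|\,dt\le CN^{3/2}\Phi(\Gamma_N/N^{3/2}).\tag{10}
$$

The terms with $i=j$ contribute at most $C\sqrt N$, which is admissible because $\Gamma_N\ge N$.

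For the other terms, put $\rho_t(x)=|Nd(x)-z|\ge y_0$. The triangle inequality gives

$$
|g_i|\le\frac{\kappa_i}{\rho_t(X_i)},\qquad\kappa_i:=1+\frac{|d_i-Nd(X_i)|}{y_0}.
$$

By (4) and Cauchy–Schwarz, $\mathbb E[\kappa_i\kappa_j\mid X_i,X_j]\le4$. So the terms with $i\ne j$ contribute at most

$$
4N^2\int\!\!\iint\frac{|R_t(x,x')|}{\rho_t(x)\rho_t(x')}\,dx\,dx'\,dt.\tag{11}
$$

Define the increasing function $\theta(x)=x+k$ for $x\in I_k$. The graphon is Lipschitz in each variable for the distance $|\theta(x)-\theta(x')|$. Since $R_t$ vanishes when either argument equals $x_t$,

$$
|R_t(x,x')|\le C\min\{|\theta(x)-\theta(x_t)|,\ |\theta(x')-\theta(x_t)|\}.\tag{12}
$$

For $s=2^ky_0$ with $k\ge0$, consider the shell $E_s(t)=\{x:s\le\rho_t(x)<2s\}$. Its measure is at most $p(2s/N)$, so

$$
N\int_{E_s(t)}\frac{dx}{\rho_t(x)}\le w_s:=\min\Big\{\sqrt{2\Gamma_N/s},\ N/s\Big\}.
$$

Note that $w_{2s}\le w_s/\sqrt2$.

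Because $d$ is non-decreasing, both $x_t$ and $E_s(t)$ lie in $[x_{t-2s},x_{t+2s}]$. On this shell we thus have

$$
|\theta(x)-\theta(x_t)|\le\theta(x_{t+2s})-\theta(x_{t-2s}).
$$

The function $t\mapsto\theta(x_t)$ is bounded and non-decreasing, so the right side has integral at most $Cs$ in $t$.

Split (11) into pairs of shells, and apply (12) through the variable with the smaller value of $s$. This bounds (11) by

$$
C\sum_{s\le s'}s\,w_sw_{s'}\le C\sum_s s\,w_s^2=C\sum_{k\ge0}\min\{2\Gamma_N,\,2^{-k}N^{3/2}\}.
$$

Now (3) gives (10). ∎

*Proof of Theorem 2.* Apply Lemma 2(b), Proposition 3 and Lemma 7, each with $\nu/4$ in place of $\nu$. For large $N$, their conclusions and $\Omega_N$ hold together with probability at least $1-\nu$. On this event $\Gamma_N/N^{3/2}\le C\tau$, and (7) gives $\sigma\ge cq_N$.

We must show that $\tau\ge cq_N/\log(e/q_N)$. This is immediate if $\tau$ exceeds a fixed positive constant. We may therefore assume $\tau\le\tau_0$, with $\tau_0$ as small as needed. Lemmas 6 and 7 then give

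$$
\sigma\le C\Phi(\tau)+C\tau^{1/10}\Phi(\sigma).
$$

If $\sigma\ge\tau$, then $\Phi(\sigma)\le\sigma\log(e/\tau)$, and the last term is at most $\sigma/2$ for small $\tau_0$. If $\sigma<\tau$, then $\sigma\le\Phi(\tau)$ directly. In both cases,

$$
q_N\le C\tau\log(e/\tau).
$$

In particular $q_N\le C\sqrt\tau$, whence $\log(e/\tau)\le C\log(e/q_N)$. Substituting this into the last display completes the proof. ∎

**Remark 2.** By Lemma 1, $\log(e/q_N)=O(\log N)$. So, under the hypotheses of Theorem 2 and if the correlation dimension $\beta$ exists,

$$
\frac{\log\|\mu_N-\tilde d_N\|_1}{\log N}\longrightarrow-\frac{1+\beta}2\quad\text{in probability.}
$$

The hypothesis that $W$ is bounded away from 1 cannot simply be dropped. For $W\equiv1$ we have $q_N=1$, but $\Delta_N=2(N-1)$.

### 3.4 A graphon that attains the upper bound

**Theorem 3.** *There is a measurable graphon with $1/8\le W\le3/8$ and a strictly increasing affine degree function such that, for all large $N$,*

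$$
c\,\frac{\log N}N\le\mathbb E\|\mu_N-\tilde d_N\|_1\le C\,\frac{\log N}N.
$$

*In particular, the logarithms in Theorem 1 and Proposition 2 cannot be removed.*

The idea is to choose the edge variances so that each eigenvalue is pushed in the same direction on about $\log N$ different scales.

*Proof.* Unsubscripted constants in this proof are absolute.

*Construction.* Let $\mathcal D_n$ be the set of pairs $(x,y)\in[0,1)^2$ whose binary expansions first differ at digit $n$. It has measure $2^{-n}$. Let $k(n)$ be the least power of 32 that is at least $n$, and let $\chi_k(x)=\cos(2\pi2^kx)$. Define

$$
U(x,y)=\operatorname{sgn}(x-y)\big(\chi_{k(n)}(x)-\chi_{k(n)}(y)\big)\quad\text{on }\mathcal D_n,
$$

and $U=0$ elsewhere. Then $U$ is symmetric and $|U|\le2$. With $u(x)=\int U(x,y)\,dy$, $a=2^{-12}$, and $\delta\in(0,a]$ to be chosen, put

$$
W=\tfrac14+w,\qquad w(x,y)=a\big(U(x,y)-u(x)-u(y)\big)+\delta(x+y).
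$$

We have $|w|\le8a$ and $d(x)=d(0)+\delta x$. Hence $q_N$ has order $N^{-1/2}$, and the upper bound follows from Theorem 1.

*The mean part.* The contribution of $\mathcal D_n$ to the matrix $[U(X_i,X_j)]$ is block diagonal, with one block for each dyadic interval of length $2^{1-n}$. Each block has rank at most 4 and entries bounded by 2. The trace norm of this contribution is thus at most $4N$.

The levels $n>\lceil2\log_2N\rceil$ contain at most one ordered sampled pair in expectation. The remaining part $W-aU$ gives a matrix of rank at most 2 with bounded entries, and removing the diagonal costs at most $N$. Therefore

$$
\mathbb E\|P\|_*\le CN\log N,\tag{13}
$$

with $C$ independent of $\delta$.

*An integral estimate.* Let $k$ be the largest power of 32 with $2^k\le N^{1/4}$, so that $k\ge(\log_2N)/128$. Set

$$
M(x,y)=\frac{\chi_k(x)-\chi_k(y)}{x-y}.
$$

Since $\iint_{\mathcal D_n}|x-y|^{-1}=2\log2$, we have $\iint_{\mathcal D_n}|M|\le3$. Since $|M|\le2\pi2^k$, the levels $n>k$ contribute at most $2\pi$ to $\iint|M|$.

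For $k/32<n\le k$, we have $UM\ge2^{n-1}(\chi_k(x)-\chi_k(y))^2$ on $\mathcal D_n$. The square has average 1 on $\mathcal D_n$, so $\iint_{\mathcal D_n}UM\ge1/2$. Consequently,

$$
\iint|M|\le3k+2\pi,\qquad\iint UM\ge\frac{31k}{64}-\frac{6k}{32}-4\pi\ge\frac k4-4\pi.
$$

The principal-value operator with kernel $1/(x-y)$ has norm $\pi$ on $L^2(\mathbb R)$. Hence $|\iint\phi(x)M(x,y)|\le2\pi\|\phi\|_2$ for every $\phi\in L^2[0,1]$, and likewise with $\phi(y)$. Using $V=\frac3{16}+\frac w2-w^2$, we obtain

$$
\iint VM\ge\frac{ak}8-192a^2k-C\ge\frac{ak}{16}-C.\tag{14}
$$

*The test function.* Let $\omega=2\pi2^k/(\delta N)\le2\pi N^{-3/4}/\delta$ and $f(t)=\omega^{-1}\sin(\omega(t-Nd(0)))$. This function is 1-Lipschitz, and $f'(Nd(x))=\chi_k(x)$.

Put $\varphi(s)=\operatorname{tr}f(D_N-sB)$. Then $\varphi'(0)=0$, and the Daleckii–Krein formula [18] gives

$$
\varphi''(0)=\sum_{i,j}B_{ij}^2\,f'[d_i,d_j],\qquad f'[t,t']:=\int_0^1f''(rt+(1-r)t')\,dr.
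$$

By Duhamel's formula, the third derivative in $s$ of $e^{\mathrm i\omega(D_N-sB)}$ has norm at most $\omega^3\|B\|^3$. Thus $|\varphi'''|\le N\omega^2\|B\|^3$. Lemma 3 and the trivial bound $\|B\|\le N$ give $\mathbb E\|B\|^3\le CN^{3/2}$.

The function $f'[\cdot,\cdot]$ is $\omega^2$-Lipschitz in each variable. By (4), replacing each $d_i$ with $Nd(X_i)$ changes $\varphi''(0)$ by at most $C\omega^2N^{5/2}$ in expectation. Moreover, $f'[Nd(x),Nd(y)]=M(x,y)/(\delta N)$ and $\omega^2N^{5/2}\le CN/\delta^2$. Taylor's formula therefore yields

$$
\mathbb E[\varphi(1)-\varphi(0)]\ge\frac{N-1}{2\delta}\iint VM-C_\delta N.
$$

By (1) and (2), $\Delta_N\ge\varphi(1)-\varphi(0)-\|P\|_*$. With (13) and (14), this gives

$$
\mathbb E\Delta_N\ge\Big(\frac c\delta-C\Big)N\log N-C_\delta N.
$$

A sufficiently small $\delta$ proves the lower bound. Finally, $\mathbb E\,T(G_N)=O(N)$ by Lemma 2(a), so the logarithm in Proposition 2 is needed as well. ∎

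## 4 Examples

Consider the graphons

$$
W(x,y)=\frac{1+h(x)+h(y)}4,
$$

where $h:[0,1]\to[0,1]$ is non-decreasing and piecewise Lipschitz. They satisfy the hypotheses of Theorem 2 and of [1, Theorem 1], and $d$ equals $h/4$ plus a constant. By the proof of Lemma 1, $q(\epsilon)$ is comparable to $\sum_ja_j^2$, where $a_j=\Pr[j\epsilon\le h(X_1)<(j+1)\epsilon]$.

**Every exponent occurs.** Let $h(x)=x^k$ for a real $k>2$. Then $a_0=\epsilon^{1/k}$ and $a_j\le C\epsilon^{1/k}j^{1/k-1}$ for $j\ge1$. So $q(\epsilon)\le C\epsilon^{2/k}$ and $p(\epsilon)\ge\epsilon^{1/k}$. Proposition 3 and Theorem 1 give

$$
cN^{-1/2-1/k}\le\mathbb E\|\mu_N-\tilde d_N\|_1\le CN^{-1/2-1/k}\log N.
$$

For $h(x)=x$, the expected error lies between $c/N$ and $C\log N/N$. For constant $h$, it has order $N^{-1/2}$.

**A fractal degree distribution.** Let $\mathfrak c$ be the Cantor function, and let $h$ be the inverse of $u\mapsto(u+\mathfrak c(u))/2$. This $h$ is strictly increasing and 2-Lipschitz. At scale $\epsilon=3^{-n}$, there are $2^n$ masses $a_j$ equal to $(2^{-n}+3^{-n})/2$, and the other nonzero masses equal $3^{-n}/2$. Hence $\beta=\log_32$, and the error has exponent

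$$
\frac{1+\log_32}2\approx0.815.
$$

Here $\Gamma_N=O(N)$, so Proposition 3 gives only $c/N$. The true exponent comes from the joint effect of many clusters and requires Theorem 2.

**Comparison with the $L^2$ estimates.** The $L^2$ distance of [1, Proposition 1] cannot distinguish these examples. For any nondegenerate graphon, the zero eigenvalue and the Wielandt–Hoffman theorem give, on $\Omega_N$,

$$
\frac\eta{2\sqrt N}\le\|\mu_N-\tilde d_N\|_2\le\frac{\|A_N\|_F}{N^{3/2}}\le\frac1{\sqrt N}.\tag{15}
$$

The exponent $1/4$ for $\|\mu_N-d\|_2$ in [1, Theorem 1] is optimal, but only because of sampling error. Take $h=\mathbf 1_{[1/2,1]}$. For large $N$, with probability at least $1-\nu$, the number of points $X_i<1/2$ differs from $N/2$ by at least $c\sqrt N$, and every $d_i/N$ is within $1/16$ of $d(X_i)$. Then $|\tilde d_N-d|\ge1/8$ on an interval of length $c/\sqrt N$. By (15), $\|\mu_N-d\|_2\ge c'N^{-1/4}$.

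## 5 Conclusion and Future Work

For nondegenerate piecewise Lipschitz graphons with monotone degree function, the accuracy with which degrees predict Laplacian eigenvalues is determined, up to logarithms, by how often two degrees nearly coincide. The general rate $N^{-1/2}$ is exact only when the degree distribution has an atom, and no graphon in this class has a rate better than $N^{-1}$.

Three questions remain open. The graphon of Theorem 3 is not piecewise Lipschitz, and we do not know whether the logarithm in Theorem 1 is needed under that regularity. We also do not know whether the logarithm in Theorem 2 is needed. Finally, without monotonicity we have only the lower bound of Proposition 3, and it is unclear whether the correlation dimension still determines the exponent.
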